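\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pf}{\mathbb P_{\mathrm{fail}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\rms}{rms}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}[thm]

\title{Simultaneous Orthogonal Matching Pursuit With Noise Stabilization:\\ Linear Prefactor and Exact Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider joint support recovery from several measurement vectors corrupted by Gaussian noises of unequal variances. The algorithm is SOMP-NS, the weighted simultaneous orthogonal matching pursuit of Determe, Louveaux, Jacques and Horlin. The available bounds on its probability of failure contain a prefactor that is exponential in the sparsity, and a bias that imposes a floor on the signal-to-noise ratio. Both were conjectured to be removable.

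Under the same assumptions, we prove a bound whose prefactor is linear in the number of iterations and whose bias is of order $\delta^2$, where $\delta$ is the restricted isometry constant. For coefficients of constant modulus we prove a converse. It shows that the remaining floor is exact in the worst case, and it determines the worst-case error exponent up to a universal constant. We also show that the original bound is false for general signals, and we correct its signal term.
\end{abstract}

\section{Introduction}

In a multiple measurement vector (MMV) problem, $K$ sparse vectors with a common support $S$ are observed through one dictionary of $n$ atoms. Simultaneous orthogonal matching pursuit (SOMP) \cite{TGS} estimates $S$ one atom at a time. Its variant with noise stabilization, SOMP-NS \cite{D15}, gives a weight $q_k$ to the $k$-th measurement vector in order to account for its noise level $\sigma_k$.

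Two questions arise when each measurement vector is too noisy to be used alone. How many of them are needed? And below which signal-to-noise ratio (SNR) does adding more of them cease to help?

\subsection{Motivation \& Objective}

Let $s=|S|$, and let $\Pf(t)$ be the probability that an incorrect atom is picked in the first $t$ iterations. The main theorem of Determe \textit{et al.} \cite[Theorem 6]{D15} asserts that, if $\varepsilon>b$,
\begin{equation}\label{eq:old}
\Pf(t)\le n\,\mathcal C_{t-1}\,e^{-\kappa(\varepsilon-b)^2},\qquad
\varepsilon=\tfrac12(1-\eta)\,\gamma\,\min_{j\in S}\sum_{k=1}^K q_k|X_{j,k}| .
\end{equation}
Here $\bsy X$ is the signal, $\eta<1$ is Tropp's exact recovery constant, $\gamma=1-\delta$ where $\delta$ is the restricted isometry constant of order $s$, and
\begin{equation}\label{eq:const}
\mathcal C_{t-1}=\sum_{i<t}\binom si,\qquad b=\sqrt{\frac2\pi}\sum_k q_k\sigma_k,\qquad
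\omega^2=\sum_k q_k^2\sigma_k^2,\qquad \kappa=\frac1{2\omega^2}.
\end{equation}

Since $\mathcal C_{s-1}=2^s-1$, full recovery at a fixed SNR is only guaranteed when $K$ is of order $s+\log n$. Because of the bias $b$, nothing is guaranteed below a constant SNR, even for an orthonormal dictionary. It is conjectured in \cite[Section 6.6]{D15} that the combinatorial factor can be made linear, that $b$ can be dropped, and that only the atoms competing with $S$ should count towards $n$. Our objective is to decide how much of this is true.

\subsection{Detailed contribution}

Our main result is Theorem~\ref{thm:main}. It holds for all signals and weights as soon as $\delta<1$ and $\eta<1$, and it implies
\begin{equation}\label{eq:new}
\Pf(t)\le 7t\,(n-s)\,e^{-\kappa\Delta_+^2/16},\qquad
\Delta=(1-\eta)(M-\tau b)-(1-\tau)b,\qquad \tau=\sqrt{1-\delta^2}.
\end{equation}
The quantity $M-\tau b$ measures how much the signal raises the expected scores of the correct atoms. It is nonnegative at every SNR, and Theorem~\ref{thm:M} bounds it explicitly. The consequences are as follows.

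\begin{enumerate}
\item \emph{The conjecture on the prefactor holds.} At any fixed SNR above the floor, $K$ of order $\log n$ suffices, whatever $s$ is. Each incorrect atom enters the bound through its own recovery constant.
\item \emph{The bias drops to $(1-\tau)b\le\delta^2b$, but it cannot be removed.} For coefficients of constant modulus, Theorem~\ref{thm:converse} shows that the sign of the explicit form of $\Delta$ decides worst-case recovery as $K\to\infty$. The critical amplitude-to-noise ratio is asymptotic to $\delta/\sqrt{1-\eta}$ as $\delta\to0$, whereas \eqref{eq:old} always requires more than $2\sqrt{2/\pi}$. Above it, the worst-case exponent lies between $\kappa\Delta^2/16$ and $\pi\kappa\Delta^2$.
\item \emph{The conjectured bias-free exponent $\kappa\varepsilon^2$ is valid when $\varepsilon\ge(2+\sqrt3)b$}, with $\gamma$ as in Corollary~\ref{cor:eps}.
\end{enumerate}

The value $\gamma=1-\delta$ in \eqref{eq:old} is not correct for all signals, as Section~\ref{sec:related} shows. Corollary~\ref{cor:eps} supplies a valid $\gamma$, which is at least $1-\delta$ in the signal models simulated in \cite{D15}.

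\subsection{Related work}

The closest result is the later analysis of SOMP by the same authors \cite{D17}. It compares expected scores for a fixed projector and then takes a union bound over all projectors. The required $K$ therefore still contains a term of order $t\log(2es/t)$. That paper also describes two mechanisms that may defeat SOMP as $K\to\infty$: unequal noise levels after projection, and correlations spread unevenly over the channels. Our converse combines both. The correlation bound with $\gamma=(1-\delta^2)/(1+\delta\sqrt s)$, used in \cite{D17}, is due to \cite{D16}.

A factor $2^s$ also occurs in the average-case analysis of Gribonval \textit{et al.} \cite{GRSV}. Zhang and Kim \cite{ZK} avoid it for the $\ell_2$ selection rule under a coherence assumption. They require every nonzero row of $\bsy X$ to have Euclidean norm above twice the spectral norm of the noise. This again imposes a constant floor, and it brings in the length of the measurement vectors. For $K=1$, polynomial prefactors are known \cite{Zhang,BEE,AKN}.

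Several of our tools are borrowed. Running the algorithm on the correct atoms only is an idea of Tropp and Gilbert \cite{TG}. Splitting the noise along the span of these atoms is central to Zhang's analysis \cite{Zhang}. Leave-one-out sequences are a standard device for iterative algorithms, see \textit{e.g.} \cite{MWCC}. Lemma~\ref{lem:rot} adapts the Maurey--Pisier rotation argument \cite{Pisier}. The new steps are Lemmas~\ref{lem:correct} and~\ref{lem:incorrect}, which control the scores along the adaptively chosen path, and the construction in Theorem~\ref{thm:converse}.

\subsection{Outline}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:background} gathers the tools. Section~\ref{sec:general} gives structural results on SOMP-NS, and Section~\ref{sec:gauss} proves the main theorem. Section~\ref{sec:sharp} establishes the converse and derives the weights.

\subsection{Conventions}

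We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm and the induced matrix norm. For $T\subseteq[n]$, $\bsy\Phi_T$ consists of the columns $\bsy\phi_j$ with $j\in T$, its pseudoinverse is $\bsy\Phi_T^+$, and $\bsy P_T=\bsy\Phi_T\bsy\Phi_T^+$. The $j$-th row of $\bsy X$ is $\bsy x^j\in\mathbb R^K$. We set $\rms_{j\in J}a_j=(|J|^{-1}\sum_{j\in J}a_j^2)^{1/2}$.

\section{Signal model}\label{sec:model}

We observe
\[
\bsy Y=\bsy\Phi\bsy X+\bsy E\in\mathbb R^{m\times K}.
\]
The dictionary $\bsy\Phi\in\mathbb R^{m\times n}$ and the signal $\bsy X$ are deterministic. The atoms have unit $\ell_2$ norm, and $S$ indexes the nonzero rows of $\bsy X$, with $1\le s<n$. The columns $\bsy e_k\sim\mathcal N(0,\sigma_k^2\bsy I)$ of $\bsy E$ are independent, and $\sigma_k>0$.

Given weights $q_k\ge0$, not all zero, put
\[
N(\bsy z)=\sum_{k=1}^Kq_k|z_k|,\qquad \bsy c_j(T)=\bsy Y\T(\bsy I-\bsy P_T)\bsy\phi_j .
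\]
We call $N(\bsy c_j(T))$ the \emph{score} of atom $j$. SOMP-NS starts from $T=\emptyset$ and repeatedly adds to $T$ the index $j\notin T$ of highest score. Ties go to the smallest index.

With $\bsy G=\bsy\Phi_S\T\bsy\Phi_S$, our standing assumptions are
\begin{equation}\label{eq:ass}
\|\bsy G-\bsy I\|_2\le\delta<1,\qquad \eta_l:=\|\bsy\Phi_S^+\bsy\phi_l\|_1\le\eta<1\quad(l\notin S).
\end{equation}
The first holds if the restricted isometry constant of order $s$ is at most $\delta$. The second is the exact recovery criterion of \cite{Tropp}.

\section{Technical background for the theoretical analysis}\label{sec:background}

\subsection{Projected atoms}

For $j\in S$, let $\bsy d_j=(\bsy I-\bsy P_{S\setminus\{j\}})\bsy\phi_j$ and $\tau_j=\|\bsy d_j\|_2$.

\begin{lem}[Projected Gram matrices]\label{lem:gram}
Let $T\subsetneq S$, $J=S\setminus T$ and $\bsy G_{|T}=\bsy\Phi_J\T(\bsy I-\bsy P_T)\bsy\Phi_J$. Then $\bsy G_{|T}^{-1}=(\bsy G^{-1})_{J,J}$ and $\|\bsy G_{|T}-\bsy I\|_2\le\delta$. Moreover, for $j\in J$,
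\[
\sqrt{1-\delta^2}\le\tau_j\le\|(\bsy I-\bsy P_T)\bsy\phi_j\|_2\le1 .
\]
\end{lem}

\begin{proof}
The identity is the Schur complement formula, and the norm bound follows by eigenvalue interlacing. On $[1-\delta,1+\delta]$ we have $1/x\le(2-x)/(1-\delta^2)$. As $G_{j,j}=1$, this gives $\tau_j^{-2}=(\bsy G^{-1})_{j,j}\le1/(1-\delta^2)$. The other inequalities follow from $T\subseteq S\setminus\{j\}$.
\end{proof}

From now on, $\tau$ is any number in $(0,\min_j\tau_j]$. The choice $\tau=\sqrt{1-\delta^2}$ is always allowed.

\subsection{Expected scores}

Let $\bsy\xi\sim\mathcal N(0,\diag(\sigma_1^2,\dots,\sigma_K^2))$, so that $\E N(\bsy\xi)=b$. For $v,w>0$, define
\[
F_v(\bsy z)=\E N(\bsy z+v\bsy\xi),\qquad H_v(\bsy z)=F_v(\bsy z)-vb,\qquad \Psi(\bsy z,w)=F_{\sqrt w}(\bsy z).
\]
Differentiation under the expectation gives
\begin{equation}\label{eq:deriv}
\partial_{z_k}\Psi=q_k\,\E\sgn(z_k+\sqrt w\,\xi_k),\qquad
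2\partial_w\Psi=\frac1{\sqrt w}\sum_kq_k\,\E\big[\xi_k\sgn(z_k+\sqrt w\,\xi_k)\big]>0 .
\end{equation}

\begin{lem}[Properties of the expected score]\label{lem:F}
\leavevmode
\begin{enumerate}
\item[(i)] $F_v$ is convex. It is a nondecreasing function of each $|z_k|$ and is strictly increasing in $v$. Also $F_v(\bsy z)\ge\max\{N(\bsy z),vb\}$, and $H_v(\bsy z)>0$ if $N(\bsy z)>0$.
\item[(ii)] $|F_v(\bsy z)-F_{v'}(\bsy z')|\le N(\bsy z-\bsy z')+|v-v'|b$. In particular, $H_v$ is nonincreasing in $v$.
\item[(iii)] If $\sum_j|a_j|\le1$, then $H_v(\sum_ja_j\bsy z_j)\le\sum_j|a_j|H_v(\bsy z_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from symmetry, Jensen's inequality and \eqref{eq:deriv}. Part (ii) is the triangle inequality. Part (iii) holds because $H_v$ is convex and even, with $H_v(\bsy0)=0$.
\end{proof}

\subsection{Subgaussian variables}\label{sec:subg}

A variable $V$ is \emph{$c$-subgaussian} if $\E e^{\lambda V}\le e^{\lambda^2c^2/2}$ for all real $\lambda$. We use three standard facts, which also hold conditionally.

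\begin{itemize}
\item If $\E e^{\lambda V}\le Ce^{\lambda^2c^2/2}$ for all $\lambda\ge0$, then $\mathbb P(V\ge u)\le Ce^{-u^2/(2c^2)}$ for $u\ge0$.
\item If $f$ is $c$-Lipschitz and $\bsy g$ is standard Gaussian, then $f(\bsy g)-\E f(\bsy g)$ is $c$-subgaussian \cite[Theorem 5.5]{BLM}. In particular, $N(\bsy z+v\bsy\xi)-F_v(\bsy z)$ is $v\omega$-subgaussian.
\item The parameters add under sums and integrals, without any independence. Indeed, if $V_\theta$ is $c_\theta$-subgaussian and $c=\int c_\theta\,\mathrm d\theta$, Jensen's inequality gives $e^{\lambda\int V_\theta\mathrm d\theta}\le\int(c_\theta/c)\,e^{\lambda cV_\theta/c_\theta}\,\mathrm d\theta$.
\end{itemize}

\begin{lem}[Fluctuations in Gaussian integration by parts]\label{lem:rot}
Let $\bsy g$ have the law of $\bsy\xi$, and fix $\bsy z\in\mathbb R^K$, $\beta\in\mathbb R$ and $w>0$. Then
\[
V=\langle\bsy g,\nabla_{\bsy z}\Psi(\bsy z+\beta\bsy g,w)\rangle-2\beta\,\partial_w\Psi(\bsy z+\beta\bsy g,w)
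\]
is $\omega\sqrt{1+\beta^2/w}$-subgaussian.
\end{lem}

\begin{proof}
Take $\bsy\xi$ independent of $\bsy g$. By \eqref{eq:deriv}, $V=\E[V'\mid\bsy g]$, where
\[
V'=\sum_kq_k\sgn(z_k+\beta g_k+\sqrt w\,\xi_k)\,\big(g_k-\beta\xi_k/\sqrt w\big).
\]
The jointly Gaussian vectors $\beta\bsy g+\sqrt w\bsy\xi$ and $\bsy g-\beta\bsy\xi/\sqrt w$ are uncorrelated, hence independent. Therefore $V'\sim\mathcal N(0,\omega^2(1+\beta^2/w))$, and Jensen's inequality concludes.
\end{proof}

\section{SOMP-NS: general theoretical results}\label{sec:general}

\subsection{Restricted runs}

Let $T_0,\dots,T_{s-1}$ be the successive supports produced when SOMP-NS may only pick indexes in $S$. For $j\in S$, let $T^{(j)}_0,\dots,T^{(j)}_{s-1}$ be those produced when it may only pick indexes in $S\setminus\{j\}$. All runs use the same data $\bsy Y$. Put
\[
M_i=\max_{j\in S\setminus T_i}N(\bsy c_j(T_i)).
\]
Let $\mathcal F_j$ be the $\sigma$-field generated by $(\bsy I-\tau_j^{-2}\bsy d_j\bsy d_j\T)\bsy E$. The vector $\bsy g_j=\bsy E\T\bsy d_j/\tau_j$ is independent of $\mathcal F_j$ and has the law of $\bsy\xi$.

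\begin{lem}[Leaving one atom out]\label{lem:runs}
\leavevmode
\begin{enumerate}
\item[(i)] If SOMP-NS errs in its first $t\le s$ iterations, then $N(\bsy c_l(T_i))\ge M_i$ for some $i<t$ and $l\notin S$.
\item[(ii)] The vectors $\bsy c_j(T)$ with $j\in S$ and $T\subseteq S$, and the sets $T_i$, are functions of $\bsy P_S\bsy E$.
\item[(iii)] $T_i^{(j)}$ is $\mathcal F_j$-measurable, and $T_i=T_i^{(j)}$ whenever $j\notin T_i$.
\end{enumerate}
\end{lem}

\begin{proof}
SOMP-NS follows the sequence $T_i$ until its first error, which gives (i). A run restricted to $\Omega\subseteq S$ only correlates $\bsy Y$ with vectors in the span of $\bsy\Phi_\Omega$. This gives (ii). It also gives the measurability in (iii), because $\bsy d_j$ is orthogonal to the span of $\bsy\Phi_{S\setminus\{j\}}$. Finally, removing a candidate that is not chosen does not change the choice, so the last claim follows by induction on $i$.
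\end{proof}

\subsection{Lower bounds on the signal strength}

For $T\subsetneq S$ and $j\in J=S\setminus T$, let $\bsy z_j(T)=\E\bsy c_j(T)$. These vectors are the rows of $\bsy G_{|T}\bsy X_J$, where $\bsy X_J$ consists of the rows of $\bsy X$ indexed by $J$. The signal enters our bound through
\begin{equation}\label{eq:M}
M=\min_{T\subsetneq S}\ \rms_{j\in S\setminus T}F_\tau(\bsy z_j(T))\ \ge\ \tau b .
\end{equation}

\begin{thm}[Explicit lower bounds on $M$]\label{thm:M}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\gamma_1=1/\|\bsy G^{-1}\|_1$. Then $M\ge\min_{j\in S}F_\tau(\gamma_1\bsy x^j)$. If $\mu=\max_{i\ne j}|\langle\bsy\phi_i,\bsy\phi_j\rangle|$, then
\[
\gamma_1\ge\max\Big\{\frac{1-\delta^2}{1+\delta\sqrt s},\ 1-(s-1)\mu\Big\}.
\]
\item[(b)] Suppose that $\alpha_1,\dots,\alpha_K>0$ and $\chi\ge1$ satisfy $N(\bsy\alpha)\sum_kq_kX_{j,k}^2/\alpha_k\le\chi^2N(\bsy x^j)^2$ for all $j\in S$. Then $M\ge(1-\chi\delta)\min_{j\in S}F_\tau(\bsy x^j)$. If $|X_{j,k}|$ has the form $r_j\alpha_k$, one can take $\chi=1$.
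\item[(c)] If $|X_{j,k}|=\alpha_k>0$ for all $j\in S$ and all $k$, then $M\ge F_\tau((1-\delta)\bsy\alpha)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $T$, and write $\bsy z_j=\bsy z_j(T)$, with entries $z_{j,k}$.

(a) The matrix $\bsy B=\gamma_1(\bsy G^{-1})_{J,J}$ has absolute row and column sums at most $1$. By Lemma~\ref{lem:gram}, $\gamma_1\bsy x^i=\sum_{j\in J}B_{i,j}\bsy z_j$. Lemma~\ref{lem:F}(iii) then gives $\sum_{i\in J}H_\tau(\gamma_1\bsy x^i)\le\sum_{j\in J}H_\tau(\bsy z_j)$. The bound on $M$ follows, since the quadratic mean dominates the mean.

As in \cite{D16}, $\|\bsy G^{-1}-(1-\delta^2)^{-1}\bsy I\|_2\le\delta/(1-\delta^2)$ and $\|\cdot\|_1\le\sqrt s\,\|\cdot\|_2$ give the first bound on $\gamma_1$. The second, when positive, follows from the Neumann series.

(b) The Cauchy--Schwarz inequality and Lemma~\ref{lem:gram} give
\[
\sum_{j\in J}N(\bsy z_j-\bsy x^j)^2\le N(\bsy\alpha)\sum_k\frac{q_k}{\alpha_k}\,\delta^2\sum_{j\in J}X_{j,k}^2\le\chi^2\delta^2\sum_{j\in J}F_\tau(\bsy x^j)^2 .
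\]
We conclude by Lemma~\ref{lem:F}(ii) and the triangle inequality for $\rms$.

(c) Let $\bsy x$ be the $k$-th column of $\bsy X_J$. Then $\alpha_k\sum_{j\in J}|z_{j,k}|\ge\bsy x\T\bsy G_{|T}\bsy x\ge(1-\delta)|J|\alpha_k^2$. By convexity and monotonicity, the mean of the $F_\tau(\bsy z_j)$ is at least $F_\tau((1-\delta)\bsy\alpha)$.
\end{proof}

\section{Theoretical analysis for the Gaussian noise case}\label{sec:gauss}

\subsection{Concentration inequalities for the correct atoms}

When $r$ correct atoms remain, there are $\binom sr$ possible supports. However, the best score is low only if all $r$ scores are low. This multiplies the exponent by $r$, which pays for the enumeration.

\begin{lem}[The best correct score]\label{lem:correct}
Let $1\le t\le s$ and $W=M-\min_{i<t}M_i$. For all $\lambda\ge0$,
\[
\E e^{\lambda W}\le4t\,e^{\lambda^2(1+\delta)\omega^2/2}.
\]
\end{lem}

\begin{proof}
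For a fixed $T\subsetneq S$, put $J=S\setminus T$, $r=|J|$ and $A_T=\rms_{j\in J}N(\bsy c_j(T))$. By Jensen's inequality and Lemmas~\ref{lem:gram} and~\ref{lem:F}(i), $\E A_T\ge M$.

If each $\bsy e_k/\sigma_k$ is perturbed by $\bsy h_k$, the square of the change in $A_T$ is at most
\[
\frac{\omega^2}r\sum_k\sum_{j\in J}\langle(\bsy I-\bsy P_T)\bsy\phi_j,\bsy h_k\rangle^2\le\frac{(1+\delta)\omega^2}r\sum_k\|\bsy h_k\|_2^2 .
\]
Thus $A_T-\E A_T$ is $\omega\sqrt{(1+\delta)/r}$-subgaussian. Setting $V_T=e^{\lambda(M-A_T)}$ and $\varrho=e^{\lambda^2(1+\delta)\omega^2/2}$, we get $\E V_T^r\le\varrho^r$.

Among the sets with $|T|<t$, the number having a given value of $r$ is at most $\binom sr\le(s-r+1)^r\le t^r$. For every $\vartheta>0$,
\[
e^{\lambda W}\le\max_{|T|<t}V_T\le\vartheta\Big(1+\sum_{|T|<t}(V_T/\vartheta)^{s-|T|}\Big).
\]
With $\vartheta=2t\varrho$, the expectation of the right side is at most $\vartheta\sum_{r\ge0}2^{-r}=4t\varrho$.
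\end{proof}

\subsection{Concentration inequalities for one incorrect atom}

Fix $l\notin S$. Let $\bsy a=\bsy\Phi_S^+\bsy\phi_l$, $\bsy d_l=(\bsy I-\bsy P_S)\bsy\phi_l$ and $\nu=\|\bsy d_l\|_2$. Since $\|\bsy P_S\bsy\phi_l\|_2\le\|\bsy a\|_1=\eta_l<1$, we have $0<\nu\le1$. For $T\subsetneq S$,
\begin{equation}\label{eq:split}
\bsy c_l(T)=\bar{\bsy c}(T)+\bsy E\T\bsy d_l,\qquad \bar{\bsy c}(T)=\sum_{j\in S\setminus T}a_j\bsy c_j(T).
\end{equation}
The vector $\bsy E\T\bsy d_l$ is independent of $\bsy P_S\bsy E$ and has the law of $\nu\bsy\xi$.

The triangle inequality bounds $F_\nu(\bar{\bsy c})$ by $b+\sum_j|a_j|N(\bsy c_j)$. This counts the noise twice, because each $N(\bsy c_j)$ already contains a noise contribution. The next lemma subtracts that contribution. Its error term splits into one piece per unselected atom, and each piece is controlled conditionally on $\mathcal F_j$. This is what will allow $T$ to be chosen by the algorithm.

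\begin{lem}[Comparison with the correct scores]\label{lem:incorrect}
For every fixed $T\subsetneq S$ there are random variables $D_j(T)$, $j\in S\setminus T$, such that $D_j(T)$ is $3\omega$-subgaussian conditionally on $\mathcal F_j$, and
\begin{equation}\label{eq:compare}
F_\nu(\bar{\bsy c}(T))\le b+\sum_{j\in S\setminus T}|a_j|\big(N(\bsy c_j(T))-\tau b+D_j(T)\big).
\end{equation}
\end{lem}

\begin{proof}
We omit $T$ from the notation, and all sums over $j$ run over $J=S\setminus T$. We will gradually remove the noise $\bsy E\T\bsy d_j$ from every $\bsy c_j$ while raising the smoothing variance from $\nu^2$ to $1$.

\emph{Step 1: the interpolation.} For $\theta\in[0,1]$, put
\[
\bsy p=\sum_ja_j(\bsy I-\bsy P_T)\bsy\phi_j,\quad \bsy h=\sum_ja_j\bsy d_j,\quad
\bsy p_\theta=\bsy p-\theta\bsy h,\quad \bar{\bsy c}_\theta=(\bsy\Phi\bsy X)\T\bsy p+\bsy E\T\bsy p_\theta .
\]
Then $\bar{\bsy c}_0=\bar{\bsy c}$ and $\bar{\bsy c}_1=\sum_ja_j\tilde{\bsy c}_j$, where
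\[
\tilde{\bsy c}_j=\bsy c_j-\tau_j\bsy g_j=\bsy z_j+\bsy E\T(\bsy P_{S\setminus\{j\}}-\bsy P_T)\bsy\phi_j
\]
is $\mathcal F_j$-measurable. Define the deterministic functions
\[
w^0_\theta=\nu^2+2\int_0^\theta\langle\bsy h,\bsy p_x\rangle_+\,\mathrm dx,\qquad w_\theta=w^0_\theta+\theta(1-w^0_1).
\]
The function $2\langle\bsy h,\bsy p_x\rangle=-\frac{\mathrm d}{\mathrm dx}\|\bsy p_x\|_2^2$ is nonincreasing in $x$, so it is positive only on an initial interval. Hence
\[
w_1^0\le\nu^2+\|\bsy p\|_2^2=\|(\bsy I-\bsy P_T)\bsy\phi_l\|_2^2\le1 .
\]
It follows that $w$ is $C^1$ and concave, with $w_0=\nu^2$, $w_1=1$ and $w'_\theta\ge2\langle\bsy h,\bsy p_\theta\rangle$. Concavity gives $w_\theta\ge\theta$.

Since $\partial_w\Psi\ge0$,
\[
-\frac{\mathrm d}{\mathrm d\theta}\Psi(\bar{\bsy c}_\theta,w_\theta)
=\langle\bsy E\T\bsy h,\nabla_{\bsy z}\Psi\rangle-w'_\theta\,\partial_w\Psi\le\sum_ja_jV_{j,\theta},
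\]
where
\[
V_{j,\theta}=\tau_j\langle\bsy g_j,\nabla_{\bsy z}\Psi(\bar{\bsy c}_\theta,w_\theta)\rangle-2\langle\bsy d_j,\bsy p_\theta\rangle\,\partial_w\Psi(\bar{\bsy c}_\theta,w_\theta).
\]
Integrating, and writing $V_j=\int_0^1V_{j,\theta}\,\mathrm d\theta$, we obtain
\begin{equation}\label{eq:interp}
F_\nu(\bar{\bsy c})\le F_1\Big(\sum_ja_j\tilde{\bsy c}_j\Big)+\sum_ja_jV_j .
\end{equation}

\emph{Step 2: the interpolation error.} Let $\beta=\langle\bsy d_j,\bsy p_\theta\rangle/\tau_j$. The vector $\bar{\bsy c}_\theta-\beta\bsy g_j$ is $\mathcal F_j$-measurable, so Lemma~\ref{lem:rot} applies to $V_{j,\theta}/\tau_j$ conditionally on $\mathcal F_j$. As $\tau_j\le1$ and $w_\theta\ge\theta$, the variable $V_{j,\theta}$ is conditionally subgaussian with parameter
\[
\omega\sqrt{1+\langle\bsy d_j,\bsy p_\theta\rangle^2/\theta}.
\]
Now $\bsy d_j$ is orthogonal to $\bsy\phi_i$ for $i\in S\setminus\{j\}$, and $\langle\bsy d_j,\bsy\phi_j\rangle=\tau_j^2$. Thus $\langle\bsy d_j,\bsy p\rangle=a_j\tau_j^2$, and
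\[
|\langle\bsy d_j,\bsy p_\theta\rangle|=\Big|(1-\theta)a_j\tau_j^2-\theta\sum_{i\in J\setminus\{j\}}a_i\langle\bsy d_i,\bsy d_j\rangle\Big|\le(1-\theta)|a_j|+\theta(1-|a_j|).
\]
The function
\[
x\mapsto\int_0^1\sqrt{1+\big((1-\theta)x+\theta(1-x)\big)^2/\theta}\ \mathrm d\theta
\]
is convex on $[0,1]$. At $x=0$ it is at most $\sqrt2$. At $x=1$ it equals $\int_0^1\sqrt{(1-\theta+\theta^2)/\theta}\,\mathrm d\theta\le2$. Hence $V_j$ is $2\omega$-subgaussian conditionally on $\mathcal F_j$.

\emph{Step 3: convexity.} Let $V_j'=F_{\tau_j}(\tilde{\bsy c}_j)-N(\bsy c_j)$. Since $\bsy c_j=\tilde{\bsy c}_j+\tau_j\bsy g_j$, this variable is $\omega$-subgaussian conditionally on $\mathcal F_j$. By Lemma~\ref{lem:F}(iii) and (ii),
\[
H_1\Big(\sum_ja_j\tilde{\bsy c}_j\Big)\le\sum_j|a_j|H_{\tau_j}(\tilde{\bsy c}_j)\le\sum_j|a_j|\big(N(\bsy c_j)-\tau b+V'_j\big).
\]
Together with \eqref{eq:interp}, this proves \eqref{eq:compare} with $D_j=\sgn(a_j)V_j+V_j'$.
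\end{proof}

\subsection{Partial and full recovery of the support}

We can now state the main result. Its first bound is suited to low SNRs and its second to high SNRs.

\begin{thm}[The probability of failure of SOMP-NS]\label{thm:main}
Consider the model of Section~\ref{sec:model} under assumptions \eqref{eq:ass}. Let $b$ and $\kappa$ be as in \eqref{eq:const} and $M$ as in \eqref{eq:M}. For $l\notin S$, put
\[
\Delta_l=(1-\eta_l)(M-\tau b)-(1-\tau)b .
\]
Then, for $1\le t\le s$,
\begin{equation}\label{eq:main}
\Pf(t)\le t\sum_{l\notin S}\min\left\{7\exp\Big(-\frac{\kappa\,(\Delta_l)_+^2}{16}\Big),\
4\exp\Big(-\frac{\kappa\,\big((1-\eta_l)M-b\big)_+^2}{1+(1+\delta)(1-\eta_l)^2}\Big)\right\}.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal E_l$ be the event that $N(\bsy c_l(T_i))\ge M_i$ for some $i<t$. By Lemma~\ref{lem:runs}(i), it suffices to bound $\mathbb P(\mathcal E_l)$ by $t$ times each term of the minimum.

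\emph{First term.} We may assume $\Delta_l>0$. Put $u=\Delta_l/4$ and $D_{j,i}=D_j(T_i^{(j)})$. The set $T_i^{(j)}$ is $\mathcal F_j$-measurable, takes finitely many values and never contains $j$. By Lemma~\ref{lem:incorrect}, $D_{j,i}$ is therefore $3\omega$-subgaussian. Consider three conditions.

\begin{enumerate}
\item $M_i>M-2u$ for all $i<t$. By Lemma~\ref{lem:correct}, this fails with probability at most $4te^{-\kappa u^2}$.

\item $N(\bsy c_l(T_i))\le F_\nu(\bar{\bsy c}(T_i))+u$ for all $i<t$. Conditionally on $\bsy P_S\bsy E$, the variable $N(\bsy c_l(T_i))-F_\nu(\bar{\bsy c}(T_i))$ is $\omega$-subgaussian, by \eqref{eq:split} and Lemma~\ref{lem:runs}(ii). So this fails with probability at most $te^{-\kappa u^2}$.

\item $\sum_{j\in S}|a_j|(D_{j,i})_+\le3\eta_lu$ for all $i<t$. This is trivial if $\eta_l=0$. Otherwise, for $\lambda\ge0$, convexity gives
\[
\E\exp\Big(\lambda\sum_{j\in S}\frac{|a_j|}{\eta_l}(D_{j,i})_+\Big)\le\max_{j\in S}\big(1+\E e^{\lambda D_{j,i}}\big)\le2e^{9\lambda^2\omega^2/2}.
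\]
So this fails with probability at most $2te^{-\kappa u^2}$.
\end{enumerate}

Suppose that all three hold, and let $i<t$. Since $M-\tau b\ge\Delta_l=4u$, we have $M_i>\tau b$. By Lemma~\ref{lem:runs}(iii), $D_j(T_i)=D_{j,i}$ for every $j\in S\setminus T_i$. Inequality \eqref{eq:compare} holds pointwise for every $T$, so we may apply it to $T_i$:
\[
N(\bsy c_l(T_i))\le u+b+\eta_l(M_i-\tau b)+3\eta_lu .
\]
Consequently,
\[
M_i-N(\bsy c_l(T_i))>\Delta_l-2(1-\eta_l)u-(1+3\eta_l)u=(1-\eta_l)u>0 .
\]
Thus $\mathbb P(\mathcal E_l)\le7te^{-\kappa u^2}$.

\emph{Second term.} By \eqref{eq:split}, $N(\bsy c_l(T_i))\le\eta_lM_i+N(\bsy E\T\bsy d_l)$. Hence $\mathcal E_l$ implies
\[
\big(N(\bsy E\T\bsy d_l)-\nu b\big)+(1-\eta_l)W\ge(1-\eta_l)M-b .
\]
The two summands on the left are independent, and the first is $\omega$-subgaussian. By Lemma~\ref{lem:correct}, the moment generating function of their sum at $\lambda\ge0$ is at most
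\[
4t\exp\Big(\tfrac12\lambda^2\omega^2\big(1+(1+\delta)(1-\eta_l)^2\big)\Big).
\]
The tail bound of Section~\ref{sec:subg} concludes.
\end{proof}

Since $M\ge\tau b$ and $\eta_l\le\eta$, the first term gives \eqref{eq:new}. The second term can be compared directly with \eqref{eq:old}.

\begin{corr}\label{cor:eps}
Let $\gamma$ be either $\gamma_1$ or $1-\chi\delta$, as in Theorem~\ref{thm:M}, and let $\varepsilon=\frac12(1-\eta)\gamma\min_{j\in S}N(\bsy x^j)$. Then
\[
\Pf(t)\le4t(n-s)\exp\Big(-\frac43\,\kappa\,\big(\varepsilon-b/2\big)_+^2\Big).
\]
If $\varepsilon\ge(2+\sqrt3)b$, then $\Pf(t)\le4t(n-s)e^{-\kappa\varepsilon^2}$.
\end{corr}

\begin{proof}
Theorem~\ref{thm:M} and $F_\tau\ge N$ give $(1-\eta_l)M\ge2\varepsilon$, and the last denominator in \eqref{eq:main} is at most $3$. The condition $\varepsilon\ge(2+\sqrt3)b$ is equivalent to $2\varepsilon-b\ge\sqrt3\,\varepsilon$.
\end{proof}

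\subsection{Related results}\label{sec:related}

\paragraph{Coherence.} If $\mu<1/(2s-1)$, one can take $\delta=(s-1)\mu$ and $\eta=s\mu/(1-(s-1)\mu)$ \cite{Tropp}. With $\gamma=\gamma_1$ we get $\varepsilon\ge\frac12(1-(2s-1)\mu)\min_jN(\bsy x^j)$, which is the signal term of \cite[Theorem 7]{D15}. Corollary~\ref{cor:eps} thus improves the combinatorial factor, the exponent and the bias of that theorem as well.

\paragraph{The factor $1-\delta$ is not valid in general.} Let $\bsy B$ be a $64\times64$ Hadamard matrix divided by $8$, and put
\[
\bsy C=\begin{pmatrix}\bsy0&\bsy B\\\bsy B\T&\bsy0\end{pmatrix}.
\]
Take $s=K=128$ and $q_k=\sigma_k=1$. Let the correct atoms have Gram matrix $\bsy G=\bsy I+\bsy C/2$, and add one atom $\bsy\phi_n$ orthogonal to them. Then $\delta=1/2$ and $\eta=0$.

For $c>0$, let $\bsy X_S=c\,\bsy G^{-1}=\frac43c(\bsy I-\bsy C/2)$. Every row has $\ell_1$ norm $20c/3$, so $\gamma=1-\delta$ gives $\varepsilon=5c/3$. Yet every correct atom has noiseless score $c$ at the first iteration. An error therefore occurs on the intersection of the independent events
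\[
\max_{j\in S}N(\bsy E\T\bsy\phi_j)\le\sqrt c,\qquad\sum_k\langle\bsy\phi_n,\bsy e_k\rangle>c+\sqrt c .
\]
Hence $\Pf(1)\ge e^{-(1+o(1))\kappa c^2}$ as $c\to\infty$, whereas \eqref{eq:old} would give $\Pf(1)\le e^{-(25/9+o(1))\kappa c^2}$. The gap lies in the proof of \cite[Corollary 3.1]{D15}, where a single sign vector is required to serve all rows. The smaller factor of \cite{D16,D17} is not affected.

\paragraph{The factor $t$ is needed.} Take $\bsy\Phi=\bsy I$, $K=q_1=\sigma_1=1$ and $t=s=n/2$, with all nonzero coefficients equal to $x=6\sqrt{\log n}$. The second term of \eqref{eq:main} gives $\Pf(s)\le n^{-7+o(1)}$.

Conversely, consider the $s^2$ events $E_{l,1}-E_{j,1}>x$ with $j\in S$ and $l\notin S$. Each has probability $n^{-9+o(1)}$, and any two intersect with probability at most $e^{-x^2/3}=n^{-12}$. Each forces an error unless $E_{j,1}<-x$, which has probability at most $n^{-18}$. Bonferroni's inequality gives $\Pf(s)\ge n^{-7+o(1)}$. So $t$ cannot be replaced by a smaller power of $t$ in \eqref{eq:main}.

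\section{Sharpness and optimal weights}\label{sec:sharp}

\subsection{Particular signal model}

We now assume that $|X_{j,k}|=\alpha_k>0$ for $j\in S$, with arbitrary signs. This includes both sign patterns of \cite[Section 7.1]{D15}. Fix $\delta\in(0,1)$ and $\eta\in[0,1)$, and set
\[
\tau=\sqrt{1-\delta^2},\qquad H^*=H_\tau((1-\delta)\bsy\alpha),\qquad\Delta^*=(1-\eta)H^*-(1-\tau)b .
\]
To let the number of measurement vectors grow, we take $R$ copies of the profile $(q_k,\sigma_k,\alpha_k)_{k\le K}$, with independent noises and arbitrary signs. The symbols $N,F,H,b,\omega,\kappa$ keep referring to one copy. Theorems~\ref{thm:M}(c) and~\ref{thm:main} give
\begin{equation}\label{eq:upperR}
\Pf(s)\le7s(n-s)\exp\big(-R\,\kappa\,(\Delta^*)_+^2/16\big)
\end{equation}
for every dictionary satisfying \eqref{eq:ass}.

\subsection{A matching converse}

\begin{thm}[A lower bound on the probability of failure]\label{thm:converse}
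For every profile and every $\epsilon>0$, there are a dictionary with $\|\bsy\Phi\T\bsy\Phi-\bsy I\|_2\le\delta$ and a support with $\max_l\eta_l=\eta$, both independent of $R$, and a choice of signs, such that
\[
\liminf_{R\to\infty}\frac1R\log\Pf(s)\ge-\pi\kappa\,(\Delta^*+\epsilon)_+^2 .
\]
If $\Delta^*+\epsilon\le0$, then $\Pf(s)\to1$.
\end{thm}

\begin{proof}
The support will consist of two halves $\mathcal A$ and $\mathcal B$. The algorithm picks $\mathcal A$ first, which lowers the noise level of all the atoms of $\mathcal B$ to $\tau$. The incorrect atom keeps a noise level close to $1$, and its signal is concentrated on a small fraction of the copies.

The construction depends on a large integer $L$, and $o(1)$ and $O(\cdot)$ refer to $L\to\infty$. It will only give $\|\bsy\Phi\T\bsy\Phi-\bsy I\|_2\le\delta+o(1)$. This suffices: as $\Delta^*$ is continuous in $\delta$, we may apply it with $\epsilon/2$ and a slightly smaller $\delta$.

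\emph{Step 1: the dictionary and the signal.} Put $\Delta'=(\Delta^*+\epsilon)_+$. Fix an integer $\Lambda\ge2$ with $(b+\Delta')/\Lambda\le\epsilon/2$, and let $\beta=\Lambda H^*/N(\bsy\alpha)$.

Let $I$ be the disjoint union of sets $I_0,I_1,I_2$ of sizes $L,L^2,L^2$, with indicator vectors $\one_0,\one_1,\one_2$. Define
\begin{align*}
\bsy\Pi&=L^{-2}(\one_1\one_1\T+\one_2\one_2\T),&
\bsy\Omega&=\diag(\one_0-\one_1-\one_2)+\bsy\Pi,\\
\bsy f&=L^{-2}\big((\beta/2-\tau^2)\one_1-(\beta/2)\one_2\big),&
\bsy U&=\one_0\bsy f\T+\bsy f\one_0\T+\delta L^{-2}\diag(\one_1+\one_2).
\end{align*}
Then $\bsy\Pi$ is an orthogonal projector, $\bsy\Omega\bsy\Pi=\bsy0$, $\bsy\Omega^2=\bsy I-\bsy\Pi$ and $\|\bsy U\|_2=O(L^{-1/2})$. Let $S=\mathcal A\cup\mathcal B$ consist of two copies of $I$, and put
\[
\bsy G=\begin{pmatrix}\bsy I&\delta\bsy\Omega\\\delta\bsy\Omega&\bsy I-\delta\bsy\Pi+\bsy U\end{pmatrix}.
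\]
This matrix has unit diagonal. Without $\bsy U$, its eigenvalues are $1$ and $1\pm\delta$. For large $L$ it is therefore the Gram matrix of linearly independent unit vectors $\bsy\Phi_S$.

The only incorrect atom is
\[
\bsy\phi_n=\frac\eta L\bsy\Phi_{\mathcal B}\one_0+\nu\bsy d ,
\]
where $\bsy d$ is a unit vector orthogonal to the correct atoms and $\nu>0$ normalizes $\bsy\phi_n$. The first summand has norm $O(L^{-1/2})$. Hence $\nu=1-o(1)$ and $\|\bsy\Phi\T\bsy\Phi-\bsy I\|_2\le\delta+o(1)$. Clearly $\eta_n=\eta$.

Set $\iota=1$ for every $\Lambda$-th copy of the profile and $\iota=0$ for the others. In channel $k$ of a copy, the coefficients on $\mathcal A$ and on $\mathcal B$ both equal $\alpha_k\bsy u$, where $\bsy u=\one_0+\one_1+(-1)^\iota\one_2$.

\emph{Step 2: the correlations.} Let $T\subseteq\mathcal A$, and let $\bsy\Theta$ be the diagonal indicator matrix of $\mathcal A\setminus T$. The atoms of $\mathcal A$ are orthonormal, so $\bsy P_T=\bsy\Phi_{\mathcal A}(\bsy I-\bsy\Theta)\bsy\Phi_{\mathcal A}\T$. We have $\bsy\Omega\bsy u=\one_0$, $\bsy\Pi\bsy u=\bsy u-\one_0$ and $\bsy f\T\bsy u=\iota\beta-\tau^2$. After division by $\alpha_k$, the noiseless correlations are
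\begin{align*}
\text{on }\mathcal A:&\quad\bsy\Theta(\bsy u+\delta\one_0),\\
\text{on }\mathcal B:&\quad(\bsy I-\delta\bsy\Pi-\delta^2\bsy\Omega^2+\bsy U)\bsy u+\delta\bsy\Omega\bsy\Theta(\bsy u+\delta\one_0).
\end{align*}
Let $\varphi_p\in[0,1]$ be the mean of $\Theta_{i,i}$ over $I_p$. The $j$-th entry on $\mathcal B$ is
\[
\begin{cases}
\iota\beta+\delta(1+\delta)\Theta_{j,j},&j\in I_0,\\
u_j\big(1-\delta+\delta(\varphi_p-\Theta_{j,j})\big)+O(1/L),&j\in I_p,\ p=1,2 .
\end{cases}
\]
After projection, the unselected atoms of $\mathcal A$ have norm $1$, and the $j$-th atom of $\mathcal B$ has squared norm $1-\delta^2(1-\Theta_{j,j})+O(1/L)$. These error terms are uniform in $T$ and $j$.

\emph{Step 3: the path.} For fixed $L$ and $T$, every score divided by $R$ converges almost surely as $R\to\infty$, by the law of large numbers. We call the limit its \emph{mean score}.

Put $\zeta(x)=H_1(x\bsy\alpha)$. This function is even and convex, and it vanishes only at $0$. Since $1-\delta\le\tau$,
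\[
H^*=\tau\,\zeta\big((1-\delta)/\tau\big)\le(1-\delta)\zeta(1).
\]
An unselected atom of $\mathcal A$ has mean score $b+\zeta(1+\delta)$ if its index is in $I_0$, and $b+\zeta(1)$ otherwise.

By Lemma~\ref{lem:F}(ii), the term $\iota\beta$ adds at most $\beta N(\bsy\alpha)/\Lambda=H^*$ to a mean score. Up to a uniform $o(1)$, the mean score of the $j$-th atom of $\mathcal B$ is thus at most
\[
\begin{array}{lll}
b+\zeta(\delta(1+\delta))+H^*&<\ b+\zeta(1+\delta)&\text{if }j\in I_0,\ \Theta_{j,j}=1,\\[2pt]
\tau b+H^*&<\ b+\zeta(1)&\text{if }j\in I_0,\ \Theta_{j,j}=0,\\[2pt]
b+\zeta(\max\{1-\delta,2\delta-1\})&<\ b+\zeta(1)&\text{if }j\notin I_0,\ \Theta_{j,j}=1,\\[2pt]
F_\tau(\bsy\alpha)&<\ b+\zeta(1)&\text{if }j\notin I_0,\ \Theta_{j,j}=0 .
\end{array}
\]
The first line uses $\zeta(\delta(1+\delta))\le\delta\zeta(1+\delta)$ and $\zeta(1)<\zeta(1+\delta)$. In that case the $j$-th atom of $\mathcal A$ is still available. None of the four gaps depends on $L$.

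For large $L$ and every $T\subsetneq\mathcal A$, each atom of $\mathcal B$ therefore has a lower mean score than some unselected atom of $\mathcal A$. For $T=\mathcal A$ we have $\bsy\Theta=\bsy0$, and every atom of $\mathcal B$ has mean score at most $\tau b+H^*+o(1)$.

\emph{Step 4: the incorrect atom.} Let $\mathbb Q$ be the law obtained by multiplying, in every copy, the noise component $\langle\bsy d,\bsy e_k\rangle$ by $1+x_k$, where
\[
x_k=\sqrt{\pi/2}\ \Delta'\,q_k\sigma_k/\omega^2 .
\]
This leaves the scores of Step 3 unchanged, and $\sqrt{2/\pi}\sum_kq_k\sigma_k(1+x_k)=b+\Delta'$.

Take $T=\mathcal A$. A copy with $\iota=1$ contributes at least $\eta\beta N(\bsy\alpha)$ to the $\mathbb Q$-expected score of $\bsy\phi_n$. Any other copy contributes at least $\nu(b+\Delta')$. Since $b+\eta H^*=\tau b+H^*-\Delta^*$, the mean score of $\bsy\phi_n$ under $\mathbb Q$ is at least
\[
\eta H^*+(1-1/\Lambda)\,\nu\,(b+\Delta')\ge\tau b+H^*+\epsilon/2-o(1).
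\]
Fix $L$ large. Only finitely many pairs $(T,j)$ are involved. With $\mathbb Q$-probability tending to $1$, SOMP-NS therefore picks $\bsy\phi_n$ before any atom of $\mathcal B$. Writing $\mathcal E$ for the event of failure, we have $\mathbb Q(\mathcal E)\to1$.

If $\Delta'=0$, then $\mathbb Q=\mathbb P$ and the last claim follows. In general, the relative entropy satisfies
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=R\sum_k\Big(x_k+\frac{x_k^2}2-\log(1+x_k)\Big)\le R\sum_kx_k^2=R\,\pi\kappa\,\Delta'^2 .
\]
The data processing inequality gives $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$, which completes the proof.
\end{proof}

The dictionary above is square. To obtain $m<n$, one can append, in an orthogonal space, any redundant dictionary whose restricted isometry constant of order $s$ is at most $\delta$. This preserves $\eta$ and the restricted isometry bound of order $s$, and it cannot lower the probability of failure.

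\subsection{The noise floor and the weights}

For a standard normal variable $g$ and $\rho\ge0$, define
\[
\psi(\rho)=(1-\eta)\,\E\big|(1-\delta)\rho+\tau g\big|-(1-\eta\tau)\sqrt{2/\pi}.
\]
This function increases strictly from a negative value to $+\infty$. Let $\rho^*$ be its zero. The expansion $\E|z+\tau g|=\sqrt{2/\pi}\,(\tau+z^2/(2\tau))+O(z^4)$ shows that, for fixed $\eta$,
\[
\rho^*\sim\frac{\delta}{\sqrt{1-\eta}}\qquad(\delta\to0).
\]

\begin{corr}\label{cor:weights}
Let $\rho_k=\alpha_k/\sigma_k$ and $\Xi=\sum_k\psi(\rho_k)_+^2$.
\begin{enumerate}
\item[(a)] If some $\rho_k>\rho^*$, the weights $q_k=\psi(\rho_k)_+/\sigma_k$ give $\Pf(s)\le7s(n-s)e^{-R\,\Xi/32}$ for all $R\ge1$, all dictionaries satisfying \eqref{eq:ass} and all signs.
\item[(b)] No choice of $q_1,\dots,q_K$ guarantees, for all such dictionaries and signs, an exponential rate in $R$ larger than $\pi\Xi/2$.
\item[(c)] If every $\rho_k<\rho^*$, then for each choice of weights there are such a dictionary and signs with $\Pf(s)\to1$ as $R\to\infty$.
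\end{enumerate}
\end{corr}

\begin{proof}
We have $\Delta^*=\sum_kq_k\sigma_k\psi(\rho_k)$. By the Cauchy--Schwarz inequality, $\kappa(\Delta^*)_+^2\le\Xi/2$, with equality for the weights in (a). Under the assumption of (c), $\Delta^*<0$. The claims now follow from \eqref{eq:upperR} and Theorem~\ref{thm:converse}.
\end{proof}

For $K$ identical channels with $\rho>\rho^*$, it thus suffices that $K\ge32\,\psi(\rho)^{-2}\log(7sn/p)$ to recover $S$ with probability $1-p$. At high SNR, the weights in (a) become proportional to $\alpha_k/\sigma_k^2$. For equal amplitudes this is the rule $q_k=1/\sigma_k^2$, which \cite{D15} derived from its conjectured bound. Channels below $\rho^*$ receive zero weight.

\section{Future work}

The constants $1/16$ and $\pi$ leave the exact worst-case exponent open. Our converse concerns coefficients of constant modulus, and the floor may be different for other classes of signals. It would also be useful to obtain a linear prefactor when $\eta\ge1$ but the particular signal is recovered in the absence of noise, a case that the framework of \cite{D17} allows.

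\section{Conclusion}

Under the restricted isometry property and the exact recovery criterion, the adaptivity of SOMP-NS costs only a factor linear in the number of iterations. Most of the bias in the earlier bounds can be removed, but a part of order $\delta^2$ belongs to the algorithm. For coefficients of constant modulus, this part gives the exact worst-case noise floor.

\end{document}
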